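\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\row}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Single-Server Private Information Retrieval with Reusable Private Coded Side Information over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-server Private Information Retrieval in which the same private coded side information must serve an arbitrarily long sequence of retrievals. The server stores $K$ messages. The user holds $T$ random linear combinations, with MDS coefficients, of a secret set of $M>T$ messages, and carries no other data about the messages from one retrieval to the next. The secret set and all demands must remain perfectly private. Only download is charged, queries do not depend on the message values, and the field may grow with the number of retrievals.

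When the demands belong to the secret set, we prove that the capacity, over all linear and non-linear protocols, is exactly $(T+1)/K$. For $T=1$ this is a download of $K/2$ messages per retrieval, against $K-K/M$ for protocols that preserve the side information by hiding its coefficients. When the demands lie outside the set, $T=1$, and $2\le M\le K/2$, the optimal download is $K-M/2$ to within one third of a message. Finally, if the user may instead fill a cache of $T$ messages arbitrarily and rewrite it after each retrieval, the optimal download is $K/(2T+1)$ to within one message.
\end{abstract}

\section{Introduction}
In Private Information Retrieval (PIR), a user fetches one of $K$ messages without revealing which one. Several non-colluding servers make this cheap~\cite{CGKS,SJ}, but with one server, perfect privacy forces the user to download everything. Kadhe \emph{et al.}~\cite{Kadhe} showed that side information unknown to the server removes this obstacle.

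Heidarzadeh, Kazemi, and Sprintson~\cite{HKS,HKSj} introduced PIR with Private Coded Side Information (PIR-PCSI). Here the user knows one random linear combination of $M$ messages, and must hide both the demand and the support of the combination. If the demand is outside the support (Model~I), the optimal download is $K-M$, just as if the user knew all $M$ messages. If it is inside (Model~II), the optimal download is $\min\{K/2,K-M+1\}$, by~\cite{HKSj} and the work of Lu and Jafar~\cite{LJ}.

These results concern a single retrieval. The optimal protocols use the coefficients of the combination as a one-time pad, so running them twice can expose the demands. This matters because private side information is expensive to acquire. Lu and Jafar point out that leaking the coefficients affects reusability, and they determine the cost of hiding them: $K-K/M$ in Model~II, and $K-1$ in Model~I when $M\le K/2$~\cite[Theorems~6, 8, and~9]{LJ}. Such protocols can be repeated indefinitely, but for large $M$ they give up most of the saving. For uncoded side information, Heidarzadeh and Sprintson~\cite{HS} likewise treat side information as reusable when its identity stays hidden. Online PIR~\cite{KKHS} considers several retrievals by a user who retains earlier downloads.

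Repeated retrieval with bounded storage is also studied in cryptography, as PIR with client preprocessing~\cite{PPY,CHK}. Ishai, Shi, and Wichs~\cite{ISW} prove a nearly tight information-theoretic lower bound on the tradeoff between client space and bandwidth; see also~\cite{WR}. That literature charges all storage and traffic and seeks orders of growth, whereas we seek capacities for long messages.

In this work, we ask what PIR-PCSI costs when the side information has to last. We require the whole sequence of queries to hide the support and the whole sequence of demands. We place no condition on what the server learns about the coefficients.

\subsection{Main Contributions}
Our main result is the capacity of Model~II under unlimited reuse, for a user who holds $T<M$ random MDS combinations. With the field chosen freely, as in~\cite{HKSj,LJ}, it equals $(T+1)/K$. Thus one stored combination halves the download for any prescribed number of retrievals, and no protocol can sustain a greater saving. For Model~I with $T=1$ and $2\le M\le K/2$, we show that reuse retains half of the single-use saving $M$, up to an additive $1/3$.

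We then allow the user to store arbitrary functions of the database and to replace them after every retrieval. For a cache of $T$ messages, we show that the optimal download is within one message of $K/(2T+1)$. This determines the capacity asymptotically whenever $T=o(K)$.

The converses for Models~I and~II rest on the fact that a certain linear span, attached to the coefficients that the server considers possible, can shrink only a bounded number of times. The protocols split each coefficient into a public part and many independent secrets, one for each retrieval. They need very large fields, and we show that in Model~II some growth of the field is unavoidable when $T\le M-2$.

\section{Problem Formulation}\label{sec:model}
Let $[K]=\{1,\dots,K\}$. A server stores $X=(X_1,\dots,X_K)$, where the messages $X_i$ are independent and uniform over $\F_q^m$. Entropies are measured in units of one message, so $H(X_i)=1$.

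Let $1\le T<M\le K$. Denote by $\cC$ the set of $T\times M$ matrices over $\F_q$ whose entries and $T\times T$ minors are all non-zero. We consider only fields for which $\cC$ is non-empty. The user knows an $M$-subset $S$ of $[K]$, a uniformly random $C\in\cC$ with columns indexed by $S$, and the \emph{side information} $Y=CX_S$, that is,
\[
Y_k=\sum_{i\in S}c_{k,i}X_i,\qquad k\in[T].
\]
For $T=1$, this is the side information of~\cite{HKS}. The user also has a private random variable $R$, finitely valued and independent of $(X,C)$.

There are $\tau$ rounds, with demands $W=(W_1,\dots,W_\tau)$ that may repeat. The pair $(S,W)$ is \emph{admissible} in \emph{Model~I} if $W_t\notin S$ for all $t$, and in \emph{Model~II} if $W_t\in S$ for all $t$. In round $t$, the user sends a query $Q_t$, which is a function of $(S,C,R,W_1,\dots,W_t)$. In particular, as in~\cite{LJ}, the queries are independent of $X$. The server returns an answer $A_t$, which is an arbitrary function of $(Q_1,\dots,Q_t,X)$. A \emph{protocol} must meet two conditions.

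\emph{Privacy:} The distribution of $Q=(Q_1,\dots,Q_\tau)$ is the same for all admissible $(S,W)$.

\emph{Recoverability:} For every $t$, the message $X_{W_t}$ is a function of $(A_t,Y,S,C,R,W_1,\dots,W_t)$.

Earlier answers are not available for decoding, since the user has room only for $Y$. Some such limit is necessary, or the user could download the database once and keep it. We call these problems \emph{PIR with Reusable Private Coded Side Information}, and write \emph{PIR-RPCSI--I} and \emph{PIR-RPCSI--II} for the two models.

In \emph{PIR with a Rewritable Cache (PIR-RC)}, there is no $S$ or $C$, and every $W\in[K]^\tau$ is admissible. The cache content $Z_t$ after round $t$ takes at most $q^{mT}$ values, where $T$ need not be an integer. The initial content $Z_0$ is any function of $(X,R)$. Both $X_{W_t}$ and $Z_t$ must be functions of $(Z_{t-1},A_t,R,W_1,\dots,W_t)$. Queries, answers, and privacy are as above.

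In all three problems, the \emph{cost} of a protocol is $\tau^{-1}\sum_t H(A_t|Q)$. Let $D_\tau$ be the infimum of the cost over all $q$, $m$, and $\tau$-round protocols, and let $D^*=\sup_\tau D_\tau$. The \emph{capacity} is $1/D^*$, the supremum of the rates attainable for every number of rounds. Neither upload nor the storage of $(S,C,R)$ is charged. Both become negligible when the same queries are applied to many blocks of long messages.

\section{Main Results}
Theorem~\ref{thm:II} gives the capacity of PIR-RPCSI--II. Theorems~\ref{thm:I} and~\ref{thm:RC} give the optimal costs of the other two problems up to additive constants. They are proved in Sections~\ref{sec:II}, \ref{sec:I}, and~\ref{sec:RC}.

\begin{theorem}\label{thm:II}
Let $1\le T<M\le K$ and $N=\binom{M}{T}$. For PIR-RPCSI--II and every $\tau\ge1$,
\[
\Bigl(1-\frac{N-1}{\tau}\Bigr)\frac{K}{T+1}\le D_\tau\le\frac{K}{T+1}.
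\]
In particular, the capacity is $(T+1)/K$.
\end{theorem}

The converse maximizes a supermodular function over the subspaces of $\F_q^S$ (Section~\ref{sec:convII}). The protocol treats the demand as a failed node of a storage code whose parities are the side information, and repairs it without revealing which node failed (Section~\ref{sec:achII}).

\begin{remark}
For $T=1$ and $M\le K/2+1$, a single retrieval already costs $K/2$~\cite{LJ}, so reuse is free. For larger $M$, the single-use cost $K-M+1$ cannot be sustained. At $M=K$, the cost is $1$ for a single use, $K/2$ for unlimited reuse, and $K-1$ with hidden coefficients.
\end{remark}

\begin{theorem}\label{thm:I}
For PIR-RPCSI--I with $T=1$ and $2\le M\le K-1$, we have $D^*\le K-M/2$. If also $M\le K/2$, then
\[
D^*\ge K-\frac{M^2}{2M-1}\ge K-\frac M2-\frac13 .
\]
\end{theorem}

The protocol downloads half of each message. From this and $Y$, it extracts a combination of the other halves with fresh coefficients, to which the single-use protocol of~\cite{HKS} applies. We do not determine the exact capacity of this model.

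\begin{theorem}\label{thm:RC}
For PIR-RC with $2T$ a non-negative integer,
\[
\frac{K}{2T+1}-\frac{T}{T+1}\le D^*\le\frac{K}{2T+1}+\frac{2T}{2T+1}.
\]
The upper bound holds over every finite field, with $m=2T+1$ for all $\tau$.
\end{theorem}

\begin{remark}
The user can compute $Z_0$ from one download of the database. Theorem~\ref{thm:RC} therefore also describes the long-run cost of single-server PIR for a user who starts with no side information.
\end{remark}

\begin{remark}
The converse of Theorem~\ref{thm:II} uses the fact that $Y$ combines whole messages with scalar coefficients. The converse of Theorem~\ref{thm:RC} has no such restriction. Comparing the two at $M=K$, for fixed $T$ and large $K$, arbitrary cache contents and rewriting together improve on $T$ fixed random combinations by the factor $(2T+1)/(T+1)<2$.
\end{remark}

\section{The PIR-RPCSI--II Problem}\label{sec:II}

\subsection{Converse for Theorem~\ref{thm:II}}\label{sec:convII}
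In every converse proof, we fix a value of $Q$ that has positive probability. Given this value, $X$ is still uniform and each $A_t$ is a function of $X$. It suffices to bound $\sum_tH(A_t)$ under this conditioning, which we omit from the notation.

The first two lemmas hold in both models. For a given $S$, say that $C$ \emph{decodes $w$ in round $t$} if $H(X_w|A_t,CX_S)=0$. The following is the multi-round form of~\cite[Lemma~1]{HKS}.

\begin{lemma}\label{lem:nec}
For every admissible $(S,W)$, there is one $C\in\cC$ that decodes $W_t$ in round $t$ for all $t\in[\tau]$.
\end{lemma}

\begin{proof}
By privacy, the fixed value of $Q$ has positive probability under $(S,W)$. Hence some value of $(C,R)$ produces it. Apply recoverability to that value.
\end{proof}

Fix $S$, and let $\mathcal{W}$ be the set of allowed demands: $[K]\setminus S$ in Model~I, and $S$ in Model~II. Let $\phi$ map $\cC$ to the non-zero vectors of some vector space. Call round $t$ \emph{stable} if there is a non-empty $\cF\subseteq\cC$ such that, for every $w\in\mathcal{W}$, the subfamily
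\[
\cF_w=\{C\in\cF: C\text{ decodes $w$ in round $t$}\}
\]
satisfies $\spn\phi(\cF_w)=\spn\phi(\cF)$.

\begin{lemma}\label{lem:stable}
If $\phi$ takes values in a space of dimension $n$, then at most $n-1$ rounds are not stable.
\end{lemma}

\begin{proof}
Suppose that distinct rounds $t_1,\dots,t_n$ are not stable. We choose $w_1,\dots,w_n\in\mathcal{W}$ in turn. Let $\cF^k$ be the set of matrices that decode $w_j$ in round $t_j$ for all $j\le k$, with $\cF^0=\cC$. By Lemma~\ref{lem:nec}, each $\cF^k$ is non-empty, whatever the choices. Since round $t_k$ is not stable, we can choose $w_k$ so that $\spn\phi(\cF^k)$ is a proper subspace of $\spn\phi(\cF^{k-1})$. Then $\spn\phi(\cF^n)=\{0\}$, which is impossible because $\phi$ is never zero.
\end{proof}

\begin{lemma}\label{lem:key}
In Model~II, let $\phi(C)\in\F_q^N$ be the vector of $T\times T$ minors of $C$. In every stable round $t$,
\[
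I(X_S;A_t)\ge \frac{M}{T+1}.
\]
\end{lemma}

\begin{proof}
Let $\cF$ witness stability, and write $A=A_t$. Let $V=\F_q^S$, with unit vectors $e_w$, and let $\row{\cdot}$ denote row space. We first show that, for every subspace $G\subseteq V$ and every $w\in S$,
\begin{equation}\label{eq:transfer}
\max_{C\in\cF_w}\dim(G+\row{C})=\max_{C\in\cF}\dim(G+\row{C}).
\end{equation}
Let $C\in\cF$ attain the maximum $j$ on the right. Extend the rows of $C$ to a basis of $V$ by the rows of a matrix $\Lambda$, taking $j-T$ of these rows from $G$. By Laplace expansion, $\det\left[\begin{smallmatrix}C'\\ \Lambda\end{smallmatrix}\right]$ is a linear function of $\phi(C')$. It is non-zero at $C'=C$, so by stability it is non-zero at some $C'\in\cF_w$. For this matrix, $\dim(G+\row{C'})\ge j$. This proves~\eqref{eq:transfer}.

For a subspace $G$, let $X_G$ be the collection of combinations $\sum_i g_iX_i$ with $g\in G$, and put
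\[
d(G)=I(X_G;A)=\dim G-H(X_G|A).
\]
The function $d$ is non-decreasing, with $d(\{0\})=0$. It is supermodular, because dimension is modular and entropy is submodular. If $C\in\cF_w$ and $e_w\notin G+\row{C}$, then adjoining $e_w$ to $G+\row{C}$ raises the dimension by one and leaves the conditional entropy unchanged. Hence
\begin{equation}\label{eq:gain}
d(G+\row{C}+\row{e_w})=d(G+\row{C})+1\ge d(G)+1.
\end{equation}

Now consider the supermodular function
\[
\psi(G)=d(G)-\frac{\dim G}{T+1}.
\]
We must show that $\psi(V)\ge0$. Among the maximizers of $\psi$, let $G$ have the largest dimension. Put $k=\max_{C\in\cF}\dim(G+\row{C})$.

Suppose that $k<M$. Take $C\in\cF$ attaining $k$, and $w\in S$ with $e_w\notin G+\row{C}$. Applying~\eqref{eq:transfer} to $G+\row{e_w}$ gives $C'\in\cF_w$ such that $G^+=G+\row{C'}+\row{e_w}$ has dimension at least $k+1$. As $\dim(G+\row{C'})\le k$, we have $e_w\notin G+\row{C'}$. By~\eqref{eq:gain}, $d(G^+)\ge d(G)+1$, while $\dim G<\dim G^+\le\dim G+T+1$. So $G^+$ is a larger maximizer, a contradiction.

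Thus $k=M$. Fix any $w\in S$. By~\eqref{eq:transfer}, some $C\in\cF_w$ satisfies $G+\row{C}=V$. A non-zero vector of $\row{C}$ has at most $T-1$ zero entries, whereas $e_w$ has $M-1\ge T$. So $e_w\notin\row{C}$. The space $B=\row{C}+\row{e_w}$ has dimension $T+1$, and~\eqref{eq:gain} applied to the zero subspace gives $\psi(B)\ge0$. Since $G+B=V$ and $G$ maximizes $\psi$,
\[
\psi(V)\ge\psi(B)+\psi(G)-\psi(G\cap B)\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:convII}
Every PIR-RPCSI--II protocol satisfies $\sum_tH(A_t)\ge(\tau-N+1)K/(T+1)$.
\end{lemma}

\begin{proof}
Let $\mathbb{E}_S$ denote the average over all $M$-subsets. Han's inequality~\cite{Han} gives $\mathbb{E}_S H(X_S|A_t)\ge\frac MK H(X|A_t)$. Therefore
\[
H(A_t)=K-H(X|A_t)\ge\frac KM\,\mathbb{E}_S I(X_S;A_t).
\]
For each $S$, Lemmas~\ref{lem:stable} and~\ref{lem:key} give $\sum_tI(X_S;A_t)\ge(\tau-N+1)M/(T+1)$. Summing the displayed inequality over $t$ completes the proof.
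\end{proof}

\begin{remark}
Suppose that $q$ is held fixed. Apply Lemma~\ref{lem:stable} with $\phi$ mapping the elements of $\cC$ to distinct unit vectors. In a stable round, one matrix then decodes every $w\in S$, so $I(X_S;A_t)\ge M-T$. As $\tau\to\infty$, the cost is at least $K-KT/M-o(1)$, and $K-KT/M>K/(T+1)$ when $T\le M-2$. For $T=1$, this is the cost of hiding the coefficients~\cite{LJ}. Hiding them is thus optimal for unlimited reuse over a fixed field, and the field in Theorem~\ref{thm:II} must grow with $\tau$.
\end{remark}

\begin{remark}
The capacity is unchanged if $S$ is uniformly random, the demands are independent and uniform in $S$, and only $W$ must be hidden. Indeed, Lemma~\ref{lem:stable} prescribes the demands in only $N$ rounds. If $\tau\ge N+M$, the other demands can be chosen to cover $S$. Then $W$ determines $S$, and the proof of Lemma~\ref{lem:nec} applies. By contrast, for a single use with $T=1$, hiding only the demand costs at most two messages~\cite{HKSj}.
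\end{remark}

\subsection{Achievability for Theorem~\ref{thm:II}}\label{sec:achII}
We use the asymptotic interference alignment of Cadambe \emph{et al.}~\cite{CJMRS}, written with traces as in~\cite{GW}. Alignment over a subfield was first applied to PIR-PCSI in~\cite{LJ}. A standard repair query identifies the failed node. To prevent this, we factor the coefficients and attach the factors to the messages through secret cyclic shifts.

Identify $[K]$ with $\mathbb{Z}_K$. Introduce variables $\gamma_{k,i}$ and $g_{t,k,j}$ for $k\in[T]$, $t\in[\tau]$, and $i,j\in\mathbb{Z}_K$. For $r\in\mathbb{Z}_K^\tau$, define the monomials
\begin{equation}\label{eq:factor}
c_{k,i}(r)=\gamma_{k,i}\prod_{t=1}^{\tau}g_{t,k,i+r_t}.
\end{equation}
Fix an integer $\Delta\ge1$, and put $\nu=TK(\tau+1)-T$ and $n=(T+1)\Delta^\nu$. For each $(t,j)$, consider monomials in the $\nu$ variables other than $g_{t,1,j},\dots,g_{t,T,j}$. Let $\cP_{t,j}$ consist of those with all exponents at most $\Delta-1$, and $\cP^+_{t,j}$ of those with all exponents at most $\Delta$.

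Let $j=w+r_t$. For $i\ne w$, the monomial $c_{k,i}(r)$ is square-free and contains no excluded variable. Hence
\begin{equation}\label{eq:align}
c_{k,i}(r)\,\cP_{t,j}\subseteq\cP^+_{t,j}\qquad(i\neq w).
\end{equation}
On the other hand, $c_{k,w}(r)$ contains exactly one excluded variable, namely $g_{t,k,j}$. Therefore the set
\[
\mathcal{B}_{t,w,r}=\cP_{t,j}\cup\bigcup_{k\in[T]}c_{k,w}(r)\,\cP_{t,j}
\]
consists of $n$ distinct monomials.

Let $p$ be a prime, $q=p^n$, and $m=1$. Let $\Tr:\F_q\to\F_p$ be the trace. An assignment $\Gamma$ of non-zero elements of $\F_q$ to all variables is \emph{good} if, for every $r$, $t$, and $w$, all $T\times T$ minors of the $T\times K$ matrix $(c_{k,i}(r))$ are non-zero and $\mathcal{B}_{t,w,r}$ evaluates to a basis of $\F_q$ over $\F_p$.

\begin{lemma}\label{lem:good}
For fixed $K,T,\tau,\Delta$, the fraction of good assignments tends to one as $p\to\infty$.
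\end{lemma}

\begin{proof}
The number of conditions does not depend on $p$, so we treat each separately. We may draw the variables uniformly from all of $\F_q$, as a zero occurs with probability $O(1/q)$. We use the Schwartz--Zippel bound: a non-zero polynomial of degree $e$ vanishes with probability at most $e/s$ when its arguments are independent and uniform on a set of size $s$.

Each minor is a non-zero polynomial, as seen by setting all $g_{t,k,j}=1$. It therefore vanishes with probability $O(1/q)$.

Next, elements $b_1,\dots,b_n$ of $\F_q$ form a basis if and only if $\det(b_a^{p^l})\ne0$, where $a\in[n]$ and $0\le l<n$. Fix a basis $\beta_1,\dots,\beta_n$, and write each variable as $x=\sum_ux_u\beta_u$ with $x_u\in\F_p$. Then $x^{p^l}$ equals the linear form $x^{(l)}=\sum_ux_u\beta_u^{p^l}$, and $(x_u)_u\mapsto(x^{(l)})_l$ is an invertible linear substitution over $\F_q$.

For the monomials $\mu_1,\dots,\mu_n$ of $\mathcal{B}_{t,w,r}$, the determinant is $\det(\mu_a(\mathbf{x}^{(l)}))$, where $\mathbf{x}$ lists all variables. As a polynomial in the $\mathbf{x}^{(l)}$, its $n!$ terms are distinct monomials. It is thus a non-zero polynomial in the $x_u$, of degree independent of $p$, and it vanishes with probability $O(1/p)$.
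\end{proof}

\textbf{Hidden-Shift Repair Protocol:} Step~1 is performed once, and Steps~2--4 in every round.

\emph{Step 1:} The user extends $C$ to a $T\times K$ matrix $(c_{k,i})$ by independent uniform non-zero entries. The user also draws $r$ uniformly from $\mathbb{Z}_K^\tau$ and all $g_{t,k,j}$ uniformly from $\F_q^\times$, independently. Solving $c_{k,i}(r)=c_{k,i}$ in~\eqref{eq:factor} for the $\gamma_{k,i}$ completes an assignment $\Gamma$. If $\Gamma$ is not good, then every query is a fixed symbol $\bot$, which is answered with the entire database.

\emph{Step 2:} Otherwise, in round $t$ the user sends $Q_t=(\Gamma,j_t)$, where $j_t=W_t+r_t$.

\emph{Step 3:} The server evaluates the monomials at $\Gamma$, and returns $\Tr(\mu X_i)$ for all $i\in[K]$ and $\mu\in\cP^+_{t,j_t}$.

\emph{Step 4:} With $w=W_t$, for each $k\in[T]$ and $\mu\in\cP_{t,j_t}$, the user computes
\[
\Tr(\mu c_{k,w}X_w)=\Tr(\mu Y_k)-\sum_{i\in S\setminus\{w\}}\Tr(\mu c_{k,i}X_i).
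\]

\begin{lemma}
The Hidden-Shift Repair protocol is a PIR-RPCSI--II protocol, and it shows that $D_\tau\le K/(T+1)$ for every $\tau$.
\end{lemma}

\begin{proof}
By~\eqref{eq:align}, each term subtracted in Step~4 is part of the answer. So is $\Tr(\mu X_w)$ for $\mu\in\cP_{t,j_t}$. The user thus knows $\Tr(bX_w)$ for all $b$ in the basis $\mathcal{B}_{t,w,r}$, and these values determine $X_w$.

For privacy, fix an admissible $(S,W)$. All outcomes $(c,g,r)$ of Step~1 have the same probability
\[
\pi=|\cC|^{-1}(q-1)^{-T(K-M)-TK\tau}K^{-\tau}.
\]
Consider any good $\Gamma$ and any $(j_1,\dots,j_\tau)$. These determine $g$, then $r_t=j_t-W_t$, and then $c$ through~\eqref{eq:factor}. Because $\Gamma$ is good, the columns of $c$ in $S$ form a matrix in $\cC$. Hence exactly one outcome produces these queries, and their probability is $\pi$. The remaining probability belongs to $\bot$. Nothing here depends on $(S,W)$.

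Since $|\cC|\le(q-1)^{TM}$, the probability of $\bot$ is at most the fraction $\epsilon_p$ of assignments that are not good. A message consists of $n$ symbols of $\F_p$, and Step~3 sends $K(\Delta+1)^\nu$ such symbols. The cost is therefore at most
\[
\frac{K}{T+1}\Bigl(1+\frac1\Delta\Bigr)^{\nu}+K\epsilon_p.
\]
Let $p\to\infty$, using Lemma~\ref{lem:good}, and then let $\Delta\to\infty$.
\end{proof}

\section{The PIR-RPCSI--I Problem}\label{sec:I}
In this section $T=1$, and $C=(c_i)_{i\in S}$ is a vector.

\subsection{Converse for Theorem~\ref{thm:I}}
\begin{lemma}\label{lem:convI}
If $2\le M\le K/2$, then $H(A_t)\ge K-M^2/(2M-1)$ in all but at most $M-1$ rounds.
\end{lemma}

\begin{proof}
Fix disjoint $M$-sets $S$ and $S'$. Apply Lemma~\ref{lem:stable} to $S$ with $\phi(C)=C$. Consider a stable round, with answer $A$ and witness $\cF$. Put $B=\spn\cF$ and $\theta=H(X|A)$, so that $H(A)=K-\theta$.

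By Lemma~\ref{lem:nec} applied to $S'$, the pair $(A,X_{S'})$ determines every message. So $\theta=H(X_{S'}|A)$, and some $w\in S'$ has $\eta:=H(X_w|A)\ge\theta/M$. Also, $(A,X_B)$ determines $X_{S'}$, because $\cF_i$ is non-empty for each $i\in S'$. Hence $\theta\le H(X_B|A)$.

Every $C\in\cF_w$ satisfies
\[
H(CX_S|A,X_w)=H(CX_S|A)-\eta\le1-\eta.
\]
By stability, $B$ is spanned by at most $M$ such vectors. Therefore
\[
\theta\le\eta+M(1-\eta)\le M-\frac{M-1}{M}\,\theta,
\]
which gives $\theta\le M^2/(2M-1)$.
\end{proof}

Letting $\tau\to\infty$ gives the lower bounds of Theorem~\ref{thm:I}, since $M^2/(2M-1)-M/2=M/(4M-2)\le1/3$.

\subsection{Achievability for Theorem~\ref{thm:I}}
We use a field built from extensions of distinct prime degrees, a device familiar from Reed--Solomon repair~\cite{TYB}. Take a prime $p\ge K$, distinct $\omega_1,\dots,\omega_K\in\F_p$, and distinct primes $\ell_1,\dots,\ell_\tau$ with product $n$. Let $q=p^n$ and $m=2$, and write $X_i=(X_i',X_i'')$ and $Y=(Y',Y'')$.

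Choose $\alpha_t\in\F_{p^{\ell_t}}\setminus\F_p$. The automorphism $\sigma_t(x)=x^{p^{n/\ell_t}}$ fixes $\F_{p^{\ell_u}}$ pointwise for $u\ne t$, and its fixed field meets $\F_{p^{\ell_t}}$ in $\F_p$. Hence $\delta_t=\sigma_t(\alpha_t)-\alpha_t\ne0$.

\textbf{Refreshed GRS Code Protocol:} Step~1 is performed once, and Steps~2--4 in every round.

\emph{Step 1:} The user draws independent uniform $\lambda_{t,i}\in\F_p^\times$ for $t\in[\tau]$ and $i\in S$, and sets $b_i=\sum_t\lambda_{t,i}\alpha_t$. Then
\begin{equation}\label{eq:diff}
\sigma_t(b_i)-b_i=\delta_t\lambda_{t,i},
\end{equation}
so $b_i\ne0$. The user sets $\gamma_i=c_i/b_i$ for $i\in S$, and draws the other $\gamma_i$ independently and uniformly from $\F_q^\times$.

\emph{Step 2:} In round $t$, let $w=W_t$ and $f(x)=\prod_{i\notin S\cup\{w\}}(x-\omega_i)$. As in the Specialized GRS Code protocol of~\cite{HKS}, the user sets $v_{t,i}=\lambda_{t,i}/f(\omega_i)$ for $i\in S$, and draws the other $v_{t,i}$ independently and uniformly from $\F_p^\times$. The query is $(\gamma_i,v_{t,i})_{i\in[K]}$.

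\emph{Step 3:} Let $U_i=\sigma_t(\gamma_iX_i'')$. The server returns $E_i=\gamma_iX_i'-U_i$ for $i\in[K]$, and $\sum_{i}v_{t,i}\,\omega_i^{l}\,U_i$ for $0\le l<K-M$.

\emph{Step 4:} The user computes
\begin{equation}\label{eq:fresh}
\sigma_t(Y'')-Y'+\sum_{i\in S}b_iE_i=\delta_t\sum_{i\in S}\lambda_{t,i}U_i,
\end{equation}
divides by $\delta_t$, and subtracts the result from $\sum_iv_{t,i}f(\omega_i)U_i$.

\begin{lemma}
The Refreshed GRS Code protocol is a PIR-RPCSI--I protocol with cost at most $K-M/2$.
\end{lemma}

\begin{proof}
We have $Y'=\sum_{i\in S}b_i(E_i+U_i)$ and $\sigma_t(Y'')=\sum_{i\in S}\sigma_t(b_i)U_i$, so~\eqref{eq:fresh} follows from~\eqref{eq:diff}. Since $\deg f=K-M-1$, the sum $\sum_iv_{t,i}f(\omega_i)U_i$ can be computed from the answer. Step~4 leaves $v_{t,w}f(\omega_w)U_w$, a non-zero multiple of $U_w$. This gives $X_w''$, and $E_w$ then gives $X_w'$.

Given all $\lambda_{t,i}$ and $v_{t,i}$, the vector $\gamma$ is uniform on $(\F_q^\times)^K$, because $C$ is uniform. The $v_{t,i}$ are independent and uniform on $\F_p^\times$. Thus $Q$ has the same distribution for every admissible $(S,W)$. Each answer has $2K-M$ symbols, and each message has two.
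\end{proof}

\section{The PIR-RC Problem}\label{sec:RC}
Throughout this section, $n=2T+1$.

\subsection{Converse for Theorem~\ref{thm:RC}}
The telescoping step below is that of Yu, Maddah-Ali, and Avestimehr for coded caching~\cite[Lemma~2]{YMA}. Our answers play the role of their caches, and our cache plays the role of their broadcast.

\begin{lemma}
For PIR-RC, $D^*\ge K/n-(n-1)/(n+1)$.
\end{lemma}

\begin{proof}
Fix a value of $Q$ as before, and let $0\le t\le\tau-n$. We choose $w_1,\dots,w_n$ in turn. Put
\[
F_j=(A_{t+1},X_{w_1},\dots,A_{t+j},X_{w_j}),
\]
and let $w_j$ maximize $\eta_j=H(X_{w_j}|F_{j-1},A_{t+j})$. By subadditivity,
\begin{align}
K\eta_j&\ge H(X|F_{j-1},A_{t+j})\nonumber\\
&\ge K-(j-1)-\sum_{i\le j}H(A_{t+i}).\label{eq:eta}
\end{align}

Take any demand sequence with $W_{t+j}=w_j$ for $j\in[n]$. By privacy, some value of $R$ produces the fixed queries for this sequence. For that value, $Z_t$ is a function of $X$ with $H(Z_t)\le T$, and $X_{w_j}$ is a function of $(Z_t,A_{t+1},\dots,A_{t+j})$. Hence
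\begin{align*}
H(Z_t|F_{j-1})-H(Z_t|F_j)&\ge I(Z_t;X_{w_j}|F_{j-1},A_{t+j})\\
&=\eta_j.
\end{align*}
Summing over $j$ gives $\sum_j\eta_j\le T$. Using~\eqref{eq:eta} and $n-T=(n+1)/2$, we obtain
\[
\sum_{i=1}^n(n+1-i)H(A_{t+i})\ge\frac{K(n+1)}2-\frac{n(n-1)}2 .
\]
Now sum over $t$. Each answer receives total weight at most $n(n+1)/2$, so
\[
\sum_{t=1}^\tau H(A_t)\ge(\tau-n+1)\Bigl(\frac Kn-\frac{n-1}{n+1}\Bigr).
\]
Dividing by $\tau$ and letting $\tau\to\infty$ completes the proof.
\end{proof}

\subsection{Achievability for Theorem~\ref{thm:RC}}
Let $m=n$. For $a\in\mathbb{Z}_n$, let the \emph{stripe} $X^{(a)}\in\F_q^K$ consist of the $a$th symbol of every message. A \emph{hint} for stripe $a$ is the symbol $h\cdot X^{(a)}$, where $h\in\F_q^K$ is secret, uniform, and independent of all other such vectors. A hint pays for one private retrieval from its stripe, as in the two-server protocol of~\cite{CGKS} and the case $M=K$ of~\cite{HKS}. Building hints by streaming the database is also known~\cite{PPY}. To meet the converse, we refresh the stripes at staggered times, so that the cache is always full of unused hints.

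\textbf{Staggered Hint Protocol:} Step~1 is performed once, and Steps~2--4 in every round $t$. Stripe indices are taken modulo $n$.

\emph{Step 1:} The initial cache holds $k-1$ hints for stripe $k$, for each $k\in[n]$.

\emph{Step 2:} For each stripe $a\ne t$, the user selects the oldest unused hint $h_a\cdot X^{(a)}$ and sends $h_a+e_{W_t}$.

\emph{Step 3:} The server returns $(h_a+e_{W_t})\cdot X^{(a)}$ for each $a\ne t$, together with the whole stripe $X^{(t)}$.

\emph{Step 4:} The user subtracts the selected hints from the corresponding symbols, discards those hints, and stores $n-1$ new hints for stripe $t$.

\begin{lemma}
The Staggered Hint protocol is a PIR-RC protocol with cost at most $(K+n-1)/n$.
\end{lemma}

\begin{proof}
By induction, after round $t$ the cache holds $k-1$ unused hints for stripe $t+k$, for each $k\in[n]$. So Step~2 is always possible. The cache holds $n(n-1)/2=mT$ symbols, as required. The user reads one symbol of $X_{W_t}$ from $X^{(t)}$ and obtains the others in Step~4.

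The schedule is fixed, and each vector $h_a$ is used once. The queries are therefore independent uniform vectors for every $W$. Each answer has $K+n-1$ symbols, and each message has $n$.
\end{proof}

\end{document}
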